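# Negative multi-overlaps in diluted spin systems: examples and optimal bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** For odd interactions, the replica bounds of Franz and Leone were conditional on the positivity of the overlaps among an even number of replicas. That property was expected of every Hamiltonian without spin-reversal symmetry. We show that there is no such general principle, and we find what replaces it.

In the random hitting set model on a Poisson hypergraph, for large clause length and suitable parameters, two-replica overlaps are asymptotically positive. Yet a multi-overlap of high even order falls to about $-1/8$ with probability bounded away from zero. Conversely, consider any Ising system whose log-partition function has fluctuations $O(\sqrt N)$. After the usual Ghirlanda–Guerra perturbation, the four-replica overlap is asymptotically at least $-1/48$, and every even multi-overlap is at least $-1/4$. Diluted models with at most three types of sites show that both constants are optimal.

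As an application we obtain the replica bounds and the Mézard–Parisi formula for diluted $p$-spin mixtures with bounded symmetric couplings whose mixture polynomial is convex on $[-1/4,1]$. We do not decide the sign of the multi-overlaps in the pure $p$-spin and $K$-SAT models with symmetric signs.

## I. Introduction

Guerra's interpolation [1] writes the free energy of a mean field spin glass as a replica expression plus a remainder. The sign of the remainder comes from the convexity of $q^p$, where $q$ is the overlap of two replicas. For odd $p$ one must know that $q\ge0$. This is Talagrand's positivity principle [2,3]: a perturbation too small to change the free energy removes negative overlaps, whatever the model.

Franz and Leone [4] carried the interpolation over to diluted systems, where the remainder contains the overlaps of every even number of replicas. They proved their bounds for even $p$. For odd $p$ they appealed to the positivity of all these multi-overlaps. They argued that it should hold whenever the Hamiltonian is not invariant under reversal of all spins, with negative values having exponentially small probability.

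Later work went around this hypothesis. Panchenko and Talagrand [5] simplified the interpolation, and $K$-SAT turned out not to need the hypothesis [2]. The Mézard–Parisi formula has now been proved for $K$-SAT and for even $p$-spin models [6,7]. Positivity is immediate when there is a single pure state. For general systems satisfying the Ghirlanda–Guerra identities, we know of no earlier counterexample, and of no lower bound better than $-1$ for four or more replicas.

Our purpose is to determine how much of the hypothesis is true in general. It fails in a standard optimization problem, random hitting set [8], and it fails there even after the perturbation. It survives in a weaker form, in which the bound $0$ for two replicas becomes $-1/48$ for four and $-1/4$ for arbitrarily many.

The lower bounds rest on ultrametricity [9] and hierarchical exchangeability [10,11]. In the example we use the pair-counting proof of clustering [12] and Frieze's combination of the second moment method with concentration [13].

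Section II fixes the notation and states the results we quote. Section III states and proves the lower bounds, the Poissonian example, the optimality of the constants, and the application. Section IV lists what remains open. Two technical checks are left to the appendices.

## II. Notations

We consider $N$ spins $S_i=\pm1$ with a random Hamiltonian. We write $\omega$ for the Gibbs measure, $E$ for the disorder average, and $\Omega=E\,\omega^{\otimes\infty}$ for the law of the replicas. The multi-overlaps are

$$q^{(n)}=\frac1N\sum_{i=1}^N S_i^1\cdots S_i^n .$$

The *perturbed* system is obtained by adding to the logarithm of the Boltzmann weight the term

$$N^{1/3}\sum_{p\ge1}2^{-p}x_p\,g_p(\mathbf S),\qquad E\,g_p(\mathbf S^1)g_p(\mathbf S^2)=(q^{(2)})^p. \tag{1}$$

Here the $g_p$ are independent Gaussian $p$-spin fields. The $x_p$ are independent and uniform on $[1,2]$, and in our theorems $\Omega$ includes the average over them. With high probability, (1) is $o(N)$ uniformly in $\mathbf S$.

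We assume that the perturbed partition function satisfies

$$E\,|\log Z-E\log Z|=O(\sqrt N),\quad\text{uniformly over fixed }x\in[0,3]^{\mathbb N}. \tag{2}$$

Diluted models with bounded clauses satisfy (2), by the Efron–Stein inequality and Gaussian concentration. We use two known facts.

**(F1)** ([3, Sec. 3.2], [10], [6, Sec. 3].) Under (2), the Ghirlanda–Guerra identities hold asymptotically on average over $x$, for test functions of all the spins of finitely many replicas. Hence, from any sets of $x$ of probability bounded below, one can choose $x_N$ and a subsequence along which the spins at randomly sampled sites converge to an array satisfying these identities.

Such a limit is described by a random probability measure $G$ on functions $m:[0,1]\to[-1,1]$, called states. The limit of $q^{(n)}$ is $\int m^1\cdots m^n$, with the $m^a$ drawn independently from $G$. The derivation uses only (2) and Gaussian integration by parts. It therefore also allows a Poisson number of spins with mean of order $N$, the overlaps being normalized by that number.

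**(F2)** ([9–11], in the form of [6, Secs. 4.1–4.2 and Lemma 4.1].) Let $G$ satisfy these identities, and let $\zeta$ be the law of $q^{(2)}$. If $\zeta$ is a point mass, so is $G$.

Otherwise, cut the support of $\zeta$, at thresholds below its maximum, into consecutive bins $I_0,\dots,I_r$ of positive mass. Their largest diameter $\delta$ can be made arbitrarily small. The states then form a tree of clusters with leaves $\gamma\in\mathbb N^r$, with the following properties.

- The cluster weights form a Ruelle cascade. At the first level they are Poisson–Dirichlet with parameter $\zeta(I_0)$.
- Within a leaf, the mean squared $L^2$ distance of a state to the barycenter $\bar m_\gamma$ is at most $\delta$.
- If $\gamma$ and $\gamma'$ branch at depth $j<r$, then $\int\bar m_\gamma\bar m_{\gamma'}$ lies in the closed convex hull of $I_j$.
- Jointly in law for all tuples of leaves,

$$\int\prod_a\bar m_{\gamma_a}=E_Z\prod_a h_{\gamma_a},\qquad h_\gamma=h\big((U_v)_{v\preceq\gamma},(Z_v)_{v\preceq\gamma}\big)\in[-1,1]. \tag{3}$$

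In (3), the $U_v$ and $Z_v$ are independent uniform variables on the vertices of the tree, and $E_Z$ averages over the $Z_v$ only.

## III. The general strategy

The mechanism is visible in the one-step ansatz. There each site carries a distribution $P$, from which its magnetization is drawn independently in each state. Put $P_k=\int m^k\,dP$. If $k$ replicas lie in one state and $l$ in another, the site contributes $P_kP_l$ to the multi-overlap.

For $k=l$ this is a square. For distinct odd $k$ and $l$ it need not be positive. A spin can be usually up and soft, but occasionally down and rigid. Then $P_1>0$, while $P_k<0$ for large odd $k$.

Our first result limits this effect.

**Theorem 1.** *Assume (2). In the perturbed system, for every $\delta>0$ and every even $n$,*

$$\lim_{N\to\infty}\Omega\big(q^{(4)}<-\tfrac1{48}-\delta\big)=0,\qquad \lim_{N\to\infty}\Omega\big(q^{(n)}<-\tfrac14-\delta\big)=0 .$$

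To produce the effect, we take the $K$-SAT clauses of [4] without negations and add a uniform field:

$$\mathcal H(\mathbf S)=K^3\sum_{\mu=1}^M\prod_{l=1}^K\frac{1+S_{i^\mu_l}}2+b\sum_{i=1}^N\frac{1-S_i}2 . \tag{4}$$

The indices are independent and uniform, $M$ is Poisson with mean $\alpha N$, and the inverse temperature is $1$. With $s$ the binary entropy in natural units, we choose

$$\alpha=s(1/4)\,(4/3)^K,\qquad K\le b\le K^{3/2}. \tag{5}$$

**Theorem 2.** *Let $\delta>0$, let $K$ be sufficiently large, and assume (5). There is an even $n$ such that the model (4), with or without the perturbation, satisfies*

$$\lim_{N\to\infty}\Omega\big(q^{(2)}<\tfrac14-\delta\big)=0,\qquad \liminf_{N\to\infty}\Omega\big(q^{(n)}<-\tfrac18+\delta\big)>0 .$$

The one-step ansatz cannot give less than $-1/8$. Indeed, for odd $k<l$ one has $|2m^l-m^k|\le1$, so $P_kP_l\ge(P_k^2-|P_k|)/2\ge-1/8$. We reach $-1/4$ with two levels of states.

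**Theorem 3.** *For every $\delta>0$ there are diluted models, with bounded clauses of bounded arity and satisfying (2), whose perturbed systems have the following properties.*

1. *With two types of sites, $\liminf_N\Omega(q^{(4)}<-\frac1{48}+\delta)>0$.*
2. *With three types of sites, $\liminf_N\Omega(q^{(n)}<-\frac14+\delta)>0$ for some even $n$.*

### A. The lower bound

For $m\in[-1,1]$ define the intervals

$$\mathcal O(m)=\Big[-\frac{1-m}2,\frac{1+m}2\Big],\qquad \mathcal E(m)=\Big[-\frac{1-m^2}4,\,1\Big],$$

$$\mathcal C_1=\{m\},\quad \mathcal C_2=[m^2,1],\quad \mathcal C_3=\Big[\frac{3m-1}4,\frac{3m+1}4\Big],\quad \mathcal C_4=\mathcal E\cap\Big[-\frac1{48},1\Big].$$

For $k\ge5$, put $\mathcal C_k=\mathcal O$ if $k$ is odd and $\mathcal C_k=\mathcal E$ if $k$ is even. All endpoints are Lipschitz in $m$. Each region $\widehat{\mathcal C}_k=\{(m,y):y\in\mathcal C_k(m)\}$ is closed and convex. We claim that

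$$\mathcal C_k(m)\cdot\mathcal C_l(m)\subset\mathcal C_{k+l}(m). \tag{6}$$

The inclusions $\mathcal O\mathcal O\subset\mathcal E$ and $\mathcal E\mathcal E\subset\mathcal E$ follow from the endpoints. The inclusion $\mathcal O\mathcal E\subset\mathcal O$ holds because $(1-m^2)/4\le(1\pm m)/2$. Also $\mathcal C_1,\mathcal C_3\subset\mathcal O$ and $\mathcal C_2,\mathcal C_4\subset\mathcal E$. This proves (6) for $k+l\ge5$.

The cases $(1,1)$ and $(2,2)$ are immediate. The case $(1,2)$ follows from $|4m^3-3m|\le1$. The case $(1,3)$ follows from $\frac34m^2-\frac14|m|\ge-\frac1{48}$.

*Proof of Theorem 1.* By (F1), it is enough to prove the bounds almost surely for a limit $G$ satisfying the identities. If $G$ is a point mass, even multi-overlaps are nonnegative. Otherwise we use (3), with bins of diameter at most $\delta$.

For a vertex $v$ of depth $j<r$ and a leaf $\gamma$ below it, put

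$$m_{\gamma,v}=E_Z\big[h_\gamma\mid (Z_u)_{u\preceq v}\big]\in L^2([0,1]^{j+1}).$$

Given $(U_u)_{u\preceq v}$, these random vectors have a common law. They are independent for leaves below different children of $v$. By (3), their scalar product then lies almost surely in a fixed closed interval of length at most $\delta$. By continuity, this holds for any two points of the support of the law, equal or not. Hence, almost surely,

$$\|m_{\gamma,v}-m_{\gamma',v}\|_2^2\le2\delta\quad\text{for all }\gamma,\gamma'\text{ below }v. \tag{7}$$

Now fix the variables $U$ and leaves $\gamma_1,\dots,\gamma_n$. If $k\ge1$ of these leaves, counted with multiplicity, lie below $v$, put

$$X_v=E_Z\Big[\prod_{a:\,\gamma_a\succeq v}h_{\gamma_a}\;\Big|\;(Z_u)_{u\preceq v}\Big].$$

We show, going up the tree, that for each $\gamma_a\succeq v$,

$$E_Z\operatorname{dist}\big((m_{\gamma_a,v},X_v),\widehat{\mathcal C}_k\big)\le C_n\sqrt\delta . \tag{8}$$

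At a leaf the pair is $(h_\gamma,h_\gamma^k)$, which belongs to $\widehat{\mathcal C}_k$ by (6). At an inner vertex, $X_v$ is the product of the conditional expectations of the $X_c$ over the occupied children $c$.

Conditional expectation does not increase the mean distance to a convex set. If only one child is occupied, there is therefore no loss. If several are occupied, (7) lets us replace their first coordinates by a common one, at cost $O(\sqrt\delta)$, and we then apply (6). There are at most $n-1$ such vertices, so the constant in (8) does not depend on $r$.

At the root, (8) shows that the multi-overlap of the barycenters is at least $-1/4-C_n\sqrt\delta$ for even $n$. For $n=4$ it is at least $-1/48-C_4\sqrt\delta$. Replacing the sampled states by their barycenters changes the multi-overlap by at most $n\sqrt\delta$ in mean. Letting $\delta\to0$ completes the proof. ∎

For a Mézard–Parisi trial array there are no variables $U$, and the left side of (7) vanishes. The same induction shows that its even multi-overlaps are at least $-1/4$.

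### B. The Poissonian example

Identify $\mathbf S$ with the set $A=\{i:S_i=-1\}$. A clause of (4) is violated exactly when it misses $A$. Put

$$\lambda=e^b,\qquad \epsilon=e^{-K/500},\qquad \kappa=\alpha K(3/4)^{K-1}=\tfrac43s(1/4)K .$$

Note that $0.74K<\kappa<0.75K$. We call $i\in A$ *strong* if at least $\kappa/2$ clauses contain $i$ once and contain no other element of $A$.

In this subsection, $o_N(1)$ tends to zero with $N$ at fixed $K$. The symbol $o(1)$ tends to zero when $N\to\infty$ and then $K\to\infty$. All estimates are uniform in $b$ and in the value of $x$.

#### 1. Clusters

**Lemma 1.** *For large $K$, with probability $1-o_N(1)$, the family*

$$\mathcal G=\{A:\mathcal H(A)\le b(\tfrac14+20e^{-K/200})N\}$$

*carries all but an exponentially small part of the Gibbs measure, and has the following properties.*

1. *Every $A\in\mathcal G$ satisfies $\big||A|/N-1/4\big|\le\epsilon$. At most $N/\sqrt K$ of its elements are not strong.*
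2. *Any $A,A'\in\mathcal G$ are either* close, *meaning $|A\triangle A'|\le\epsilon N$, or* far, *meaning $\big||A\cap A'|/N-1/16\big|\le\epsilon$.*

The proof is in Appendix A. Since (1) is uniformly $o(N)$, the lemma also holds for the perturbed measure.

Close pairs have overlap $1-O(\epsilon)$ and far pairs have overlap $1/4+O(\epsilon)$. This proves the first assertion of Theorem 2. Closeness is an equivalence relation on $\mathcal G$. We call its classes clusters, and denote their weights by $w_1\ge w_2\ge\cdots$.

#### 2. Adding one spin

Add a spin $S_*$, together with a Poisson number of mean $\alpha K$ of clauses. Each new clause contains $S_*$ and $K-1$ uniformly chosen old spins. Let $D(A)$ count the new clauses whose old indices all miss $A$.

Up to $o_N(1)$ in expected total variation, the Gibbs measure on $N+1$ sites is

$$\omega^+(A,-)=\frac{\omega(A)}{1+\lambda R},\qquad \omega^+(A,+)=\frac{\lambda e^{-K^3D(A)}\,\omega(A)}{1+\lambda R},\qquad R=\omega\big(e^{-K^3D}\big). \tag{9}$$

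This is checked in Appendix B.

For $A\in\mathcal G$, the variable $D(A)$ is Poisson with mean $\kappa+o(1)$. If $A'$ is close to $A$, the number of new clauses that miss $A$ and meet $A'$ is Poisson with mean at most $K^3\epsilon$. Since $b\le K^{3/2}$, it follows that

$$E\big[\mathbf 1\{D(A)\ge\kappa/2\}\,e^{-K^3D(A')}\big]\le e^{-K^3}+(K^3\epsilon)^{\kappa/2}\le\lambda^{-7}. \tag{10}$$

The new spin, like every other spin, must equal $+1$ with probability $3/4+o(1)$. This constrains the cluster weights from both sides.

**Lemma 2.** *Let $n_0=\lceil e^K\rceil$. Then*

$$\Pr\big(w_1>1-\lambda^{-3}\big)=o(1),\qquad \Pr\Big(\sum_{j>n_0}w_j\ge\lambda^{-1/5}\Big)\le\frac34+o(1). \tag{11}$$

*Proof.* Let $B$ be the first event, for the system on $N+1$ sites. It is invariant under permutations of the sites. By Lemma 1,

$$E\big[\mathbf 1_B\,\omega^+(S_*=1)\big]\ge\tfrac12\Pr(B)-o(1).$$

The marginal of (9) on the old spins has density at least $1/(1+\lambda)$ with respect to $\omega$. So on $B$, outside an event of probability $o_N(1)$, the heaviest old cluster has weight at least $1-3\lambda^{-2}$. Choose $A_0$ in the heaviest old cluster, as a function of the old system only. Then

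$$\lambda R\le3\lambda^{-1}+\lambda\,\omega\big(e^{-K^3D(A)};\ A\text{ close to }A_0\big).$$

We have $D(A_0)\ge\kappa/2$ with probability $1-o(1)$. By (10), the right side is therefore $o(1)$ in probability. Since $\omega^+(S_*=1)\le\lambda R$, we get $\Pr(B)=o(1)$.

Now fix an old system in which the second event holds. Scale down the first $n_0$ clusters so that each has weight $w_{n_0}$. This gives a measure $\nu\le\omega$ on $\mathcal G$ with total mass $|\nu|\ge\lambda^{-1/5}$. No cluster carries more than a fraction $1/n_0$ of it.

For far $A,A'$,

$$\Pr\big(D(A)=D(A')=0\big)\le\exp\big(-2\kappa+o(1)+\alpha K(\tfrac9{16}+3\epsilon)^{K-1}\big)=e^{-2\kappa+o(1)}.$$

Thus $\nu(D=0)/|\nu|$ has mean $e^{-\kappa+o(1)}$. Its second moment is at most $e^{-2\kappa+o(1)}+2e^{-\kappa}/n_0=e^{-2\kappa+o(1)}$. By Chebyshev's inequality, with probability $1-o(1)$,

$$\lambda R\ge\tfrac12\lambda^{4/5}e^{-\kappa}\ge\tfrac12e^{K/20}.$$

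So on the second event, $S_*=1$ with probability $1-o(1)$. Comparing with the overall probability $3/4+o(1)$ proves the second bound. ∎

Since $n_0\le2\lambda$, Lemma 2 gives

$$\Pr\Big(\frac1{4\lambda}\le w_1\le1-\lambda^{-3}\Big)\ge\frac14-o(1). \tag{12}$$

#### 3. The multi-overlap

*Proof of Theorem 2.* We work on the event in (12). Let $m_i$ be the magnetizations in the heaviest cluster. Let $m_i'$ be those of $\omega$ conditioned on the union of the other clusters.

*The down spins are rigid.* Write $\operatorname{str}(A)$ for the set of strong elements of $A$. The denominator in (9) is at least one. Hence (10) and the symmetry between sites give

$$E\,\omega^{\otimes2}\Big(\mathbf 1\{A,A'\text{ close}\}\,\frac{|\operatorname{str}(A)\setminus A'|}N\Big)\le\lambda^{-6}+o_N(1).$$

Apply Markov's inequality and use $w_1\ge1/(4\lambda)$. Outside an event of probability $o(1)$, the heaviest cluster contains a set $A_0$ with

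$$\frac1N\sum_{i\in\operatorname{str}(A_0)}\frac{1+m_i}2\le\lambda^{-3}. \tag{13}$$

*The up spins are soft.* By (9), $\omega^+(A,+)\le\lambda\,\omega^+(A,-)$. By symmetry the same comparison holds at a typical site, up to an error of total mass $o_N(1)$. One spin flip cannot lead from one cluster to another, and the complement of $\mathcal G$ has weight $o_N(1)$. Therefore $m_i\le1-1/\lambda$ for all but a fraction $o_N(1)$ of the sites. Moreover, closeness to $A_0$ gives $m_i\ge0$ for all but $2\epsilon N$ of the sites outside $A_0$.

Choose an odd $k\in[\lambda^2,\lambda^2+2]$. We have $1+m^k\le k(1+m)$ on $[-1,1]$, and $(1-1/\lambda)^k\le e^{-\lambda}$. The two estimates above and Lemma 1 then give

$$\frac1N\sum_i\big|m_i^k+\mathbf 1\{i\in A_0\}\big|=o(1).$$

Condition the first $k$ replicas to lie in the heaviest cluster, and replica $k+1$ to lie in another cluster. This event has Gibbs probability at least $(4\lambda)^{-k}\lambda^{-3}/2$, a bound independent of $N$. The last replica is far from $A_0$, so the conditional mean of $q^{(k+1)}$ is

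$$\frac1N\sum_im_i^km_i'=-\frac1N\sum_{i\in A_0}m_i'+o(1)=-\Big(\frac14-\frac2{16}\Big)+o(1)=-\frac18+o(1).$$

Since $q^{(k+1)}\ge-1$, Markov's inequality shows that $q^{(k+1)}<-1/8+\delta$ with conditional probability bounded below, once $K$ is large. Together with (12), this proves the theorem with $n=k+1$. ∎

### C. Saturation of the bound

We now use one or two independent copies of (4), each on $N$ sites, as a source of states. To them we attach a Poisson number, of mean $LN$, of *probe* spins.

Each probe $S$ belongs to a single clause, with Boltzmann weight $1+S\,g(\sigma,\tau)$. Here $\sigma$ and $\tau$ are lists of fixed length of uniformly chosen spins from the first and second copies, and $|g|<1$. The perturbation acts on all the spins.

Summing over a probe gives the constant $2$. So Lemma 1 holds for each copy. By Appendix B, so do (9), (11) and (12).

Fix $n$ and $\delta'>0$. For $L$ large, with $\Omega$-probability tending to one,

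$$\Big|q^{(n)}-\Big\langle\prod_{a=1}^ng(\sigma^a,\tau^a)\Big\rangle\Big|\le\delta', \tag{14}$$

where the bracket averages over the choice of the input sites. To see this, note three things.

- The two copies contain a fraction $O(1/L)$ of the spins.
- The average of $\prod_ag$ over the probes is within $\delta'/3$ of the bracket, simultaneously for all $2^{2nN}$ configurations of the copies. This follows from Hoeffding's inequality and a union bound, for $L$ large.
- Given those configurations, the unperturbed probes are independent with means $g$. A further deviation of $\delta'/3$ has exponentially small Gibbs probability, and it remains so after the perturbation.

Let $\pi$ be the product law on lists that gives each spin the value $-1$ with probability $1/4$. By Lemma 1, up to an error that vanishes as $K\to\infty$, each input list has law $\pi$. Up to the same error, the lists of two close replicas coincide, and those of two far replicas are independent.

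#### 1. Four replicas

Use one copy. Take $g$ close to $1$ on a set of lists of $\pi$-probability close to $2/9$, and $g=-1/2$ elsewhere. Then, to any desired accuracy,

$$\int g\,d\pi\approx-\frac16,\qquad\int g^3\,d\pi\approx\frac18 .$$

By (12), with probability bounded below, three replicas are close and the fourth is far from them. On this event, (14) gives $q^{(4)}\approx-1/48$. This proves the first part of Theorem 3.

#### 2. Many replicas

Use two copies, with $b=K_1^{3/2}$ in the first and $b=K_2$ in the second. Let $u=4^{-\ell}$ be small. Choose sets of lists $B_1,B_2$ with $|\pi(B_1)-\frac12|\le u$ and $\pi(B_2)=u$. Put

$$g(\sigma,\tau)=\begin{cases}1-u^3,&\sigma\in B_1,\\ -(1-u^5),&\sigma\notin B_1,\ \tau\notin B_2,\\ 0,&\sigma\notin B_1,\ \tau\in B_2.\end{cases}$$

Let $k_1=u^{-2}+1$ and $k_2=u^{-4}+1$, which are odd, and let $n=k_1+k_2$. After $u$, we choose $L$ and $K_2$ large, and finally $K_1$ large.

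Consider the following arrangement of the replicas.

- The first $k_1$ replicas are close in copy 1 and pairwise far in copy 2.
- The other $k_2$ replicas are close to each other in both copies. In copy 1 they are far from the first group.

In the first group the events $\{\tau^a\in B_2\}$ are almost pairwise independent. By Chebyshev's inequality, one of them occurs with probability $1-O(u)$. So the product of the $g$'s over this group equals $\mathbf 1\{\sigma\in B_1\}$, up to $O(u)$ in mean.

In the second group, $(1-u^3)^{k_2}=O(u)$ and $(1-u^5)^{k_2}=1-O(u)$. So its product equals $-\mathbf 1\{\sigma'\notin B_1\}$, up to $O(u)$ in mean. The lists $\sigma$ and $\sigma'$ of the two groups are almost independent. Hence, on this arrangement,

$$q^{(n)}=-\tfrac14+O(u).$$

It remains to show that the arrangement has probability bounded below. Suppose not, and use (F1) to pass to a limit in which it has probability zero.

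By (14), the two-replica overlap lies in one of three separated bins:

- $I_0$, near $0$, when the replicas are far in copy 1;
- $I_2$, near $\int g^2$, when they are close in both copies;
- $I_1$, lower than $I_2$ by at least $u/4$, when they are close in copy 1 and far in copy 2.

If all three bins have positive mass, the Ruelle cascade in (F2) gives the arrangement positive probability, a contradiction. We check the three masses.

Put $z=\zeta(I_0)$. By (12) for copy 1, $0<z<1$. The limiting cluster weights of copy 1 are therefore Poisson–Dirichlet. They sum to one and are proportional to $\Gamma_j^{-1/z}$, where the $\Gamma_j$ are the points of a unit Poisson process.

By (12) for copy 2, with positive probability infinitely many replicas share a cluster of copy 2, with positive frequency. Since the weights of copy 1 sum to one, two of these replicas also share a cluster of copy 1. Hence $\zeta(I_2)>0$.

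By (11), two replicas are far in copy 2 with probability at least $c=e^{-3K_2}/2$. So $\zeta(I_1)\ge c-z$, and it suffices to show $z<c$. If $z\ge c$, the weights of copy 1 satisfy

$$\sum_{j>n_0}w_j\ge\frac1{n_0+1}\Big(\frac{\Gamma_1}{\Gamma_{n_0+1}}\Big)^{1/c}\ge e^{-C K_1},$$

with probability tending to one as $K_1\to\infty$, where $C$ depends only on $c$. For copy 1, $\lambda^{-1/5}=e^{-K_1^{3/2}/5}$, so this contradicts (11) when $K_1$ is large. Thus $\zeta(I_1)>0$, and Theorem 3 is proved. ∎

### D. Replica bounds for mixtures

Consider the diluted model with a Poisson number, of mean $\alpha_pN$, of clauses $J\,S_{i_1}\cdots S_{i_p}$ for each $2\le p\le p_{\max}$. The couplings have a common bounded symmetric law. Put $\xi(q)=\sum_p\alpha_pq^p$ and $T=\tanh\beta J$.

A trial consists of Ruelle cascade weights $V_\gamma$ and an array $m_\gamma=h((Z_v)_{v\preceq\gamma})\in[-1,1]$. Using independent copies of $T$ and of the array, its functional is

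$$\begin{aligned}\mathcal P={}&\xi(1)\,E\log\cosh\beta J+E\log\sum_\gamma V_\gamma\sum_{S=\pm1}\prod_p\prod_{\mu\le\mathrm{Poi}(p\alpha_p)}\Big(1+T_{p\mu}S\prod_{l<p}m_\gamma^{p\mu l}\Big)\\ &-\sum_p(p-1)\alpha_p\,E\log\sum_\gamma V_\gamma\Big(1+T\prod_{l\le p}m^l_\gamma\Big).\end{aligned}$$

**Corollary.** *If $\xi$ is convex on $[-1/4,1]$, then $\lim_N N^{-1}E\log Z=\inf\mathcal P$ at every positive temperature. The infimum runs over all trials of finite depth.*

*Proof.* Run the interpolation of [4], in the form of [5, Secs. 3 and 5], with the perturbation added. The computation is additive over $p$ and gives

$$\frac1NE\log Z=\mathcal P-\int_0^1dt\sum_{n\ \mathrm{even}}\frac{E\,T^n}{n}\,\Omega_t\big[\xi(q^{(n)})-\xi(a_n)-\xi'(a_n)(q^{(n)}-a_n)\big]+o_N(1).$$

Here $a_n=E_Z\,m_{\gamma_1}\cdots m_{\gamma_n}$, which is at least $-1/4$ by the remark closing Section III A.

The interpolating system satisfies (2). Indeed, given the clauses, the root variables of the arrays and the perturbation, the cascade identity [5, Sec. 5] expresses its log-partition function as an iterated average plus a term of bounded mean absolute value. That average changes by $O(1)$ when one clause or field is changed, and its Gaussian fluctuations are $O(N^{1/3})$.

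Theorem 1 therefore applies to the spin marginal at each $t$. By convexity, each term $\Omega_t[\cdots]$ has nonnegative lower limit. Since $|T|$ is bounded away from $1$, Fatou's lemma gives $\limsup N^{-1}E\log Z\le\mathcal P$.

The reverse inequality is [6, Theorem 2.1]. It gives $\liminf N^{-1}E\log Z\ge\inf\mathcal P$ for every bounded random clause whose law is invariant under permutations of its inputs. We apply it to a clause of arity $p_{\max}$ that uses a random subset of its inputs. The terms coming from unused inputs cancel in the functional. ∎

For two- and three-spin clauses the condition reads $\alpha_3\le\frac43\alpha_2$. Convexity on all of $[-1,1]$, which the interpolation needs in the absence of a positivity principle, requires $\alpha_3\le\frac13\alpha_2$.

## IV. Summary and conclusions

Neither the absence of spin-reversal symmetry nor the Ghirlanda–Guerra identities force multi-overlaps to be positive. Two states can be positively correlated while the rigid part of one is anticorrelated with the other. The identities do impose the bounds $-1/48$ for four replicas and $-1/4$ for any even number, and no argument valid for all diluted systems with finitely many site types can improve either constant.

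Two questions remain. For models with a single type of site on a Poisson hypergraph, we have only located the optimal constant between $-1/4$ and $-1/8$. For the $p$-spin and $K$-SAT models with symmetric signs, positivity may still hold, but a proof would have to use the specific form of their clauses.

## Appendix A: Check of the cluster geometry

We prove Lemma 1. A *hitting set* is a set that meets every clause.

**Counting hitting sets.** Up to polynomial factors, the expected number of hitting sets of size $\rho N$ is $e^{Nf(\rho)}$, where

$$f(\rho)=s(\rho)-\alpha(1-\rho)^K\le(\kappa+\log3)(\rho-\tfrac14). \tag{A1}$$

The inequality holds because $f$ is concave and $f(1/4)=0$. So the minimum size $Y$ of a hitting set is at least $(1/4-o_N(1))N$ with high probability.

Let $\rho\in[1/4,0.26]$, so that $f(\rho)\ge0$. Consider pairs of hitting sets of size $\rho N$ with $|A\setminus A'|=dN$. Their expected number has exponent

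$$s(\rho)+\Sigma(d)-2\alpha(1-\rho)^K+\alpha(1-\rho-d)^K\le2f(\rho)+\Phi(d),$$

where

$$\Sigma(d)=\rho\,s\Big(\frac d\rho\Big)+(1-\rho)\,s\Big(\frac d{1-\rho}\Big),\qquad\Phi(d)=\Sigma(d)-s(\rho)\big(1-e^{-Kd}\big).$$

Put $d_*=\rho(1-\rho)$. We have $\Sigma(d)\le2d\log(e/d)$. Pinsker's inequality also gives $\Sigma(d)\le s(\rho)-2(d-d_*)^2$. There are three ranges of $d$.

- For $d\le1/K$, we have $\Phi(d)\le2d\log(e/d)-Kd/4\le2e^{1/2-K/8}-d$.
- For $1/K\le d\le1/100$, we have $\Phi(d)\le0.12-0.35<-d$.
- For $d\ge1/100$, we have $\Phi(d)\le e^{-K/100}-2(d-d_*)^2$.

Hence, for large $K$,

$$\Phi(d)\le e^{-K/100}-\min\{d,(d-d_*)^2\}. \tag{A2}$$

**The minimum size.** At $\rho=1/4$, (A2) and the second moment inequality give

$$\Pr\big(Y\le\lceil N/4\rceil\big)\ge\exp\big(-Ne^{-K/100}-o(N)\big).$$

Group the clauses by their first index. The $N$ groups are independent, and changing one group changes $Y$ by at most one. So each tail of $Y-EY$ beyond $tN$ has probability at most $e^{-2t^2N}$.

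Taking $t=e^{-K/200}$ gives $EY\le\lceil N/4\rceil+tN$. With $\eta=20e^{-K/200}$, we conclude that $Y\le(1/4+\eta/10)N$ with high probability. In particular,

$$Z\ge e^{-bN(1/4+\eta/10)}. \tag{A3}$$

**The weight of $\mathcal G$.** Let $\theta=(\kappa+\log3)/b$. For large $K$ we have $\theta\le4/5$ and $\alpha e^{-\theta K^3}\le e^{-K^2}$. By (A1),

$$E\sum_Ae^{-\theta\mathcal H(A)}\le(N+1)\exp N\big(e^{-K^2}-\theta b/4\big).$$

Markov's inequality then gives, with high probability,

$$\sum_{A\notin\mathcal G}e^{-\mathcal H(A)}\le\exp N\big(2e^{-K^2}-b/4-b\eta/5\big).$$

This is exponentially smaller than (A3).

**Sizes and intersections.** Suppose $A\in\mathcal G$ violates $V$ clauses. Adding one site from each of them produces a hitting set, so $|A|+V\ge(1/4-\eta)N$. On the other hand,

$$b(|A|+V)+(K^3-b)V=\mathcal H(A)\le b(\tfrac14+\eta)N .$$

Hence $V\le\eta N$ and $|A|+V\le(1/4+\eta)N$. By adding at most $3\eta N$ sites, we can enlarge $A$ to a hitting set of size $\lfloor(1/4+\eta)N\rfloor$.

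At that size $f\le K\eta$. By (A2), with high probability every pair of such hitting sets satisfies $\min\{d,(d-d_*)^2\}\le3K\eta$. Since $\sqrt{K\eta}/\epsilon\to0$, the statements on sizes and on close and far pairs follow.

**Strong elements.** Fix $A$ with $\big||A|/N-1/4\big|\le\epsilon$. For $i\in A$, count the clauses that contain $i$ once and no other element of $A$. These counts are independent Poisson variables with mean $\kappa+o(1)$. Each is smaller than $\kappa/2$ with probability at most $e^{-\kappa/10}$.

The probability that some such $A$ has more than $N/\sqrt K$ elements that are not strong is thus at most $4^Ne^{-\kappa N/(10\sqrt K)}$. This tends to zero for large $K$. ∎

## Appendix B: Check of the cavity formula

In the system on $N+1$ sites, the number of clauses avoiding the last site is Poisson with mean $\alpha N+O(1)$. Its law is within $o_N(1)$ of the Poisson law of mean $\alpha N$.

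The clauses containing the last site once are independent of these, and their number is Poisson with mean $\alpha K+o_N(1)$. With probability $1-o_N(1)$, no clause contains that site twice. This gives (9) for the unperturbed model.

For the perturbed model, suppose $j$ spins are added to a system whose size is of order $N$. In the new perturbation, keep only the monomials in the old spins. Both the old and the new perturbation are then distributed as this common part plus an independent centered Gaussian field $\Delta$, of variance $O(jN^{-1/3})$.

For the Gibbs measure containing only the common part, $E\,\omega|e^{\Delta}-1|\to0$. So $\Delta$ changes the measure by $o_N(1)$ in expected total variation, and (9) holds.

In the models of Section III C, we enlarge one copy by one site. The probes that do not use this site have, up to $o_N(1)$ in total variation, the same Poisson law as before. The number of probes that do use it has bounded mean, and we include them among the $j$ added spins.

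Once the perturbation no longer depends on these probes, each of them sums to the constant $2$. So (9) holds for the marginal law of the enlarged copy. The argument is unchanged if the sizes of the two copies differ by a bounded amount, and the sites within each copy remain exchangeable. The proof of Lemma 2 therefore applies to either copy.
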